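# Haar Thresholding for Stochastic Regression with Feedback in the Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression in which each regressor in $\mathbb R^d$ may depend arbitrarily on the past. The errors are martingale differences with a known bound on their conditional variance. We construct a Haar-type soft threshold estimator which does not use the smoothness $\beta\in(0,1]$, and we bound its empirical $L_2$-risk. For bounded regressors it attains the rate $N^{-2\beta/(2\beta+d)}$, with no logarithmic factor, over Hölder classes and over Besov-type classes with $p>d/\beta$.

Over Hölder classes it also adapts to the realised design. If $\rho$ denotes the minimax risk this design would have if it were fixed in advance, then for designs in the unit cube the risk is at most a constant times the expectation of $\rho\log\log(e^e+N^{-2\beta/(2\beta+d)}/\rho)$. A matching lower bound shows that, at each level of $\rho$, this iterated logarithm is the exact worst-case price of feedback.

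**Key words:** adaptive design, autoregression, Haar wavelets, martingale errors, median of means, minimax $L_2$-rate.

## 1 Introduction

The theory of wavelet shrinkage of Donoho and Johnstone ([DJ]) starts from observations

$$Y_t=m(X_t)+Z_t,\qquad t=1,\dots,N, \tag{1}$$

with equidistant $X_t$ and i.i.d. Gaussian $Z_t$. Delouille, Franke and von Sachs [DFvS] carried it over to random regressors by building Haar wavelets on the empirical quantiles. Their Theorem 3.1 assumes i.i.d. regressors with a density bounded below on an interval, and i.i.d. errors which are independent of the design and have all moments. The function $m$ must be of bounded variation and Hölder of order $1/2<\beta<1$. They obtain the rate $N^{-2\beta/(2\beta+1)}$ for thresholds depending on the class, and $(\log N/N)^{2\beta/(2\beta+1)}$ for data-driven ones. They name autoregression as a desirable extension.

For independent data much more is now known. Kohler [Koh] allows general designs and Kerkyacharian and Picard [KP] use warped wavelets, both with logarithmic losses. Baraud [Bar] removes the logarithm by model selection. Li and Neykov [LN] study heavy-tailed errors for a known function class. For autoregression, the adaptive results of [Ho], [BCV] and [DvS] rest on ergodicity or mixing.

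The closest work without such conditions is that of Delattre and Gaïffas [DG]. For conditionally sub-Gaussian martingale errors, they estimate $m$ at one fixed point at a random rate containing a logarithm. Online regression ([RS], [KC], [LGW]) also allows arbitrary regressors. It bounds the regret of sequential predictions under boundedness assumptions, and [LGW] does so adaptively over Besov balls. Iterated logarithms are known to arise when a single mean is sampled sequentially ([Far], [SRR]). We know of no earlier work which determines the exact order of the integrated risk under feedback as a function of the difficulty of the design.

This article assumes only that $X_t$ is determined before $Z_t$ is drawn, and that $Z_t$ has conditional mean zero and conditional variance at most a known $\sigma^2$. For $0<\beta\le1$ and the empirical $L_2$-norm, we prove three results.

1. A single data-driven estimator attains the optimal rate, without a logarithm, for every bounded design. This holds over Hölder classes and over Besov-type classes with $p>d/\beta$. A version of the bound holds for unbounded designs.
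2. Over Hölder classes, the same estimator attains the fixed-design minimax risk of the design which actually occurred, up to an explicit iterated logarithm.
3. For designs in the unit cube, no estimator can improve that factor uniformly, even with Gaussian errors and a known design rule. The factor decreases from $\log\log N$ for the easiest designs to a constant for the hardest.

For sub-Gaussian errors and bounded regressors, the first rate alone could also be reached by selecting among sup-norm nets. Here it is reached under two moments, in almost linear time, and together with the second result. Neither upper bound follows by integrating a pointwise one: the loss is evaluated at points selected by the noise, and pointwise adaptation costs a logarithm.

In the model of [DFvS] we obtain their non-adaptive rate adaptively, for all $0<\beta\le1$, without bounded variation or higher moments (Corollary 6.1). Our estimator differs from theirs. It has to, since no method which uses the design only through its ranks is uniformly consistent under feedback (Proposition 5.3).

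Several ingredients are borrowed. Medians of means go back to [NY]; see [BG] for their use in regression. Our thresholds are a design-dependent form of those in [DeJ]. The local rule is related to the intersection of confidence intervals in [GN]. Following a local adaptation step by a global one is an idea of [LMS] and [Jud], and our global step uses the pairwise comparisons of [KLP].

Section 2 constructs the coefficients and thresholds. Section 3 defines the estimator and states the main results. Sections 4 and 5 give the steps of the upper and lower bounds, and Section 6 treats two examples. The proofs are collected in the appendix.

## 2 Construction of design-adapted Haar approximations

### 2.1 Haar approximations for the empirical measure

Let $\|\cdot\|$ be the maximum norm on $\mathbb R^d$. For $j\ge0$, let $\mathcal D_j$ be the partition of $\mathbb R^d$ into half-open dyadic cubes of side $2^{-j}$, and let $I_j(x)$ be the cube containing $x$. We write $3I$ and $5I$ for the concentric enlargements of $I$. The $3^d$ cubes which make up $3I$, including $I$, are the *neighbours* of $I$. The letter $U$ is reserved for the unit cubes in $\mathcal D_0$.

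A *visit* to $I$ is a time $t\le N$ with $X_t\in I$. Visits are numbered chronologically, and $n(I)$ is their total. Let $V$ be the number of visited unit cubes.

If $\overline Y_j(x)$ is the mean response in $I_j(x)$, then $\overline Y_j-\overline Y_{j-1}$ is one detail level of the Unbalanced Haar expansion ([GS]) for the empirical measure. We shall threshold details of this kind, after replacing the means by quantities which withstand feedback and heavy tails.

### 2.2 Robust scaling coefficients and thresholds

Let $N\ge2$ and put

$$K=\lceil\log_2N\rceil,\qquad J=K^2,\qquad q_N=\lceil8\log_2(2K)\rceil\le 8K.$$

The construction depends on a parameter

$$\tau=(\gamma,q)\in\mathcal T=\{1/K,2/K,\dots,2\}\times\{1,\dots,q_N\}.$$

For $0\le j\le J$ and $0\le k\le K$ set

$$q_{jk}=q+\lceil2(\gamma j-k)_+\rceil .$$

The $k$-th *batch* of $I\in\mathcal D_j$ consists of its visits numbered $8q_{jk}2^k+1,\dots,16q_{jk}2^k$. It is cut into $8q_{jk}$ blocks of $2^k$ consecutive visits, and it is *complete* if $n(I)\ge16q_{jk}2^k$.

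We call $I$ *active* if it has a complete batch. In that case let $k(I)$ be the largest index of a complete batch. Let $\widehat s(I)$ be the median of the block means of the responses in that batch, and put

$$\lambda(I)=4\sigma2^{-k(I)/2}.$$

Medians are always lower medians.

Let $I_j^*(x)$ be the most visited neighbour of $I_j(x)$, with ties broken lexicographically. Define $\widehat s_j(x)$ and $\lambda_j(x)$ as follows.

- If $I_j^*(x)$ is active, they are $\widehat s(I_j^*(x))$ and $\lambda(I_j^*(x))$.
- If it is not active and $j\ge1$, they are $0$ and $\infty$.
- If it is not active and $j=0$, then $\lambda_0(x)=4\sigma$ and $\widehat s_0(x)$ is the *pilot value* of $U=I_0(x)$. This is the median of the first $\min\{8,n(U)\}$ responses in $U$, or $0$ if there are none.

In particular, $\lambda_0\le4\sigma$ everywhere.

## 3 Estimator and main result

### 3.1 Assumptions and main theorem

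We consider model (1) with a filtration $(\mathcal F_t)$ satisfying the following conditions.

**(A1)** $X_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable.

**(A2)** $Z_t$ is $\mathcal F_t$-measurable, $\mathcal E(Z_t|\mathcal F_{t-1})=0$ and $\mathcal E(Z_t^2|\mathcal F_{t-1})\le\sigma^2$, where $\sigma>0$ is known.

The mechanism producing $X_t$ is unknown and may depend on $m$. We write $|f|_2^2=\sum_tf(X_t)^2$ and $\|f\|_N^2=|f|_2^2/N$.

For $0<\beta\le1$, let $\Lambda^\beta(L)$ be the class of functions with $|m(x)-m(y)|\le L\|x-y\|^\beta$ on $\mathbb R^d$. For $1\le p<\infty$, let $\mathcal B_p^\beta(L)$ be the class of continuous functions with

$$\|m(\cdot+z)-m\|_{L_p(U)}\le L\|z\|^\beta\qquad\text{for all }U\in\mathcal D_0,\ \|z\|\le1 .$$

It contains $\Lambda^\beta(L)$. For $p>d/\beta$ it also contains a ball of the Besov space $B^\beta_{p,\infty}$ if $\beta<1$, and of the Sobolev space $W_p^1$ if $\beta=1$.

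Two quantities measure the difficulty of the design. Let $n(x,h)=\#\{t:\|X_t-x\|\le h\}$ and $\theta=d/(2\beta+d)$. Put

$$h(x)=\min\{h>0:h^{2\beta}n(x,h)\ge1\},$$

$$\rho_N=\frac1N\sum_{t=1}^Nh(X_t)^{2\beta},\qquad r_N=\frac1N\sum_Un(U)^\theta .$$

The function $h$ is an empirical version of the spread function in [SZ]. By Proposition 5.1, $\rho_N$ is, up to constants, the minimax risk over $\Lambda^\beta(L)$ when the realised design is regarded as fixed. By Hölder's inequality, $r_N\le(V/N)^{2\beta/(2\beta+d)}$.

Let $\delta(y,\lambda)=\operatorname{sign}(y)(|y|-\lambda)_+$ denote soft thresholding. For each $\tau$ define

$$g_0=\widehat s_0,\qquad g_j=g_{j-1}+\delta(\widehat s_j-g_{j-1},\lambda_j),\qquad\widehat m_\tau=g_J. \tag{2}$$

Each $g_j$ belongs to the Haar space of level $j$. For two parameters, define $\widehat m_{\tau\tau'}$ by the same recursion. At each $(j,x)$ it uses the pair $(\widehat s_j(x),\lambda_j(x))$ of the parameter with the smaller threshold, and that of $\tau$ in case of a tie.

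To choose $\tau$, let $H_{jk}=\#\{I\in\mathcal D_j:n(I)\ge2^k\}$ and

$$B(\tau)=qV+\sum_{j=0}^J\sum_{k=0}^K2^{-q_{jk}}(H_{jk}+K^5),\qquad\operatorname{pen}(\tau)=\big(3072\cdot3^d\sigma^2B(\tau)\big)^{1/2}.$$

Our estimator is $\widehat m=\widehat m_{\widehat\tau}$, where $\widehat\tau$ minimises

$$\operatorname{crit}(\tau)=\max_{\tau'\in\mathcal T}\big\{|\widehat m_{\tau\tau'}-\widehat m_\tau|_2-\operatorname{pen}(\tau')\big\}+\operatorname{pen}(\tau).$$

It uses none of $\beta,p,L$. Only visited cubes matter, so for fixed $d$ its fitted values take $N(\log N)^{O(1)}$ operations.

Put $\ell(u)=\log\log(e^e+u)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\beta,L,\sigma$ and, where it occurs, $p$.

**Theorem 3.1** *Assume (A1) and (A2), and let $0<\beta\le1$ and $N\ge2$.*

*(i) If $p>d/\beta$ and $m\in\mathcal B_p^\beta(L)$, then*

$$\mathcal E\|\widehat m-m\|_N^2\le C\,\mathcal Er_N .$$

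*For regressors in $[0,1)^d$ the right-hand side equals $CN^{-2\beta/(2\beta+d)}$.*

*(ii) If $m\in\Lambda^\beta(L)$, then*

$$\mathcal E\|\widehat m-m\|_N^2\le C\,\mathcal E\big[\rho_N\,\ell(r_N/\rho_N)\big]\le C\,\ell(N)\,\mathcal E\rho_N .$$

The factor in (ii) is sharp over its whole range.

**Theorem 3.2** *Let $0<\beta\le1$ and $2\le D\le N^\theta$. Let $\mathcal P(D)$ be the set of models (1) satisfying (A1) and (A2), with $m\in\Lambda^\beta(L)$, regressors in $[0,1)^d$ and $\mathcal E\rho_N\le D/N$. Then*

$$c\,\frac DN\,\ell\Big(\frac{N^\theta}D\Big)\le\inf_{\widetilde m}\sup_{\mathcal P(D)}\mathcal E\|\widetilde m-m\|_N^2\le\sup_{\mathcal P(D)}\mathcal E\|\widehat m-m\|_N^2\le C\,\frac DN\,\ell\Big(\frac{N^\theta}D\Big).$$

*The lower bound already holds for i.i.d. $\mathcal N(0,\sigma^2)$ errors and one known rule which computes $X_t$ from $Y_1,\dots,Y_{t-1}$.*

For fixed designs with $\rho_N\le D/N$ the minimax risk is $O(D/N)$. The iterated logarithm is therefore caused by feedback. Unknown smoothness and heavy tails add only a constant factor to it.

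### 3.2 Methodology for proving the main result

Under feedback we cannot condition on the design. We work instead with the chronological order of the visits. Disjoint blocks satisfy a product form of Chebyshev's inequality, however their visits are interleaved. We label batches in the order in which they begin, so that union bounds run only over batches which have been started. This is why each batch skips the first visits to its cube.

The thresholds are too low to dominate all the noise. We therefore bound the total amount by which they are exceeded. Raising $q$ multiplies the local estimation error by at most a constant times $q$, while the main term in the bound on the excess decreases like $2^{-q}$. Before this reduction, that term exceeds $N\rho_N$ by at most a power of $\log(e+r_N/\rho_N)$. Balancing the two effects gives the iterated logarithm.

## 4 Upper bounds

Assumptions (A1) and (A2) are in force throughout this section.

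### 4.1 The noise in a family of batches

**Lemma 4.1** *Let $q,n,a\ge1$ be integers. For $i\ge1$ and $1\le l\le8q$, let $A_{il}\subset\{1,\dots,N\}$ be pairwise disjoint random sets with at most $n$ elements, such that $\{t\in A_{il}\}\in\mathcal F_{t-1}$. Suppose that they are empty for $i>H$, where $H$ may be random. Put*

$$\xi_i=\Big(\frac{ne_i^2}{4\sigma^2}\Big)^q,\qquad e_i=\operatorname{med}_l\Big(\frac1n\sum_{t\in A_{il}}Z_t\Big),$$

*if all $8q$ sets with label $i$ have $n$ elements, and $\xi_i=0$ otherwise. Then*

$$\sum_i\xi_i\le12H+6a+\Xi',\qquad\text{where }\Xi'\ge0\text{ and }\mathcal E\Xi'\le1/a .$$

Let $e_j(x)$ be the value of $\widehat s_j(x)$ computed from the $Z_t$ instead of the $Y_t$. The *excess* of the noise over the thresholds is

$$\varepsilon_\tau(x)=\max_{j\le J}\big(|e_j(x)|-\lambda_j(x)\big)_+ .$$

**Proposition 4.2** *There is a random variable $\Xi\ge0$ with $\mathcal E\Xi\le C_d\sigma^2(q_N+\mathcal EV)$ such that*

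$$|\varepsilon_\tau|_2^2\le\operatorname{pen}(\tau)^2+\Xi\qquad\text{for all }\tau\in\mathcal T.$$

*Here $C_d$ depends only on $d$.*

### 4.2 Error at an individual point and oracle inequality

Let $\omega(I)=\sup_{x,y\in3I}|m(x)-m(y)|$. Define

$$b_\tau(x)=\min_{0\le j\le J}\{\omega(I_j(x))+2\lambda_j(x)\}.$$

This is the best compromise between bias and threshold at $x$.

**Lemma 4.3** *At every design point,*

$$|\widehat m_\tau-m|\le b_\tau+\varepsilon_\tau,\qquad|\widehat m_{\tau\tau'}-m|\le\min\{b_\tau,b_{\tau'}\}+\varepsilon_\tau+\varepsilon_{\tau'} .$$

**Theorem 4.4** *For every measurable $m$,*

$$\mathcal E|\widehat m-m|_2^2\le C_d\,\mathcal E\min_{\tau\in\mathcal T}\big\{|b_\tau|_2^2+\sigma^2B(\tau)\big\}+C_d\sigma^2q_N .$$

### 4.3 Total error over the smoothness classes

Write $D_N=N\rho_N$ and $G_N=Nr_N$. In this subsection $\tau=(\gamma,q)$, where $\gamma$ is the smallest multiple of $1/K$ with $\gamma\ge2\beta$.

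**Proposition 4.5** *(i) If $m\in\Lambda^\beta(L)$, then $|b_\tau|_2^2\le CqD_N$.*

*(ii) If $m\in\mathcal B_p^\beta(L)$, $p>d/\beta$ and $q=1$, then $|b_\tau|_2^2\le CG_N$.*

**Proposition 4.6** *Every design satisfies $1\le D_N\le CG_N$, $N^\theta\le G_N\le N$ and*

$$B(\tau)\le CqD_N+C2^{-q}\big\{D_N\log^2(e+G_N/D_N)+K^8\big\}.$$

## 5 Lower bounds

### 5.1 Fixed designs and designs with feedback

The first statement identifies the benchmark $\rho_N$. It is a standard application of Assouad's method, included for completeness.

**Proposition 5.1** *For a deterministic design and i.i.d. $\mathcal N(0,\sigma^2)$ errors,*

$$c\rho_N\le\inf_{\widetilde m}\sup_{m\in\Lambda^\beta(L)}\mathcal E\|\widetilde m-m\|_N^2\le C\rho_N .$$

Theorem 3.2 rests on a problem with a single mean. The design leaves a site at a moment when the data are unusually ambiguous.

**Lemma 5.2** *Let $n\ge1$, $0<a\le\sigma$ and $M=na^2/\sigma^2$. Let $Y_1,Y_2,\dots$ be i.i.d. $\mathcal N(\mu,\sigma^2)$ given $\mu$. There are a prior for $\mu$ on $[-a,a]$ and a stopping time $T\le n$ such that every, possibly randomised, estimator based on $Y_1,\dots,Y_T$ satisfies*

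$$\mathcal E\,T(\widetilde\mu-\mu)^2\ge c_0\sigma^2\min\{1,M\}\,\ell(M),$$

*where $c_0>0$ is an absolute constant.*

The last proposition uses the classical bisection argument of online learning ([Lit]). Part (i) covers thresholding on the empirical quantile partitioning of [DFvS]. Part (ii) shows that the condition on $p$ in Theorem 3.1 cannot be relaxed when $d=1$.

**Proposition 5.3** *Let $d=1$ and $a=\min\{L/4,\sigma\}$. Consider all models satisfying (A1) and (A2) with regressors in $[0,1)$.*

*(i) If the fitted values of an estimator depend only on the responses and the ranks of the regressors, its maximal risk over $\Lambda^\beta(L)$ is at least $a^2/4$.*

*(ii) If $1\le p\le1/\beta$, every estimator has maximal risk at least $a^2/4$ over $\mathcal B_p^\beta(L)$.*

### 5.2 Concluding remarks

The empirical norm is the natural loss under (A1), since there need not be any design distribution. Theorem 3.2 concerns the worst design rule at each level of difficulty, and does not assert that every rule pays the iterated logarithm. We make no claim for $\beta>1$ or for the case where no bound on the variance is known. The numerical constants were chosen for the proofs and have not been tuned for practice.

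## 6 Two examples

We first return to the model of [DFvS] and to integrated loss. Let $j_N$ be the largest $j$ with $2^{jd}\le N/\log^2N$. On each cube of $\mathcal D_{j_N}$, let $\overline m$ be the average of the fitted values $\widehat m(X_t)$ in that cube. On empty cubes put $\overline m=\widehat m(X_1)$.

**Corollary 6.1** *Let the $X_t$ be i.i.d. with a law $F$ on $[0,1]^d$ whose density is at least $f_0>0$. Let the $Z_t$ be i.i.d., independent of the design, with mean zero and variance at most $\sigma^2$. Then, for $0<\beta\le1$,*

$$\sup_{m\in\Lambda^\beta(L)}\mathcal E\int(\overline m-m)^2dF=O\big(N^{-2\beta/(2\beta+d)}\big).$$

*The same bound holds for Lebesgue measure on $[0,1]^d$.*

For autoregression we need neither stationarity, mixing nor an innovation density. The loss is not restricted to a compact set.

**Corollary 6.2** *Let $X_t=(Y_{t-1},\dots,Y_{t-d})$, where the initial values are $\mathcal F_0$-measurable and square integrable. Assume (A2) and $m\in\Lambda^\beta(L)$ with $0<\beta<1$. Then*

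$$\mathcal E\|\widehat m-m\|_N^2\le CN^{-2\beta/(2\beta+d)},$$

*where $C$ also depends on $|m(0)|$ and $\mathcal E\|X_1\|^2$.*

## 7 Appendix

### 7.1 Proofs of the results of Section 4

**Proof of Lemma 4.1.** For one of the sets $A=A_{il}$, put

$$W_{A,t}=\Big(\sum_{s\in A,\,s\le t}Z_s\Big)^2+\sigma^2\big(n-\#\{s\in A:s\le t\}\big)\ge0 .$$

Consider the product of these processes over a fixed finite collection of index pairs $(i,l)$. At time $t$ at most one factor changes, and which one is known at time $t-1$. By (A2) its conditional mean does not increase. The product is thus a non-negative supermartingale. Hence, for any $r$ distinct index pairs,

$$\mathcal E\prod_{A}\Big(\sum_{t\in A}Z_t\Big)^2\le(n\sigma^2)^r. \tag{3}$$

If $\xi_i>y>0$, at least $4q$ of the $8q$ block sums with label $i$ have square larger than $4y^{1/q}n\sigma^2$. There are at most $2^{8q}$ choices of $4q$ blocks. For any $s$ fixed labels, (3) and Markov's inequality give

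$$P(\xi_i>y\text{ for all these labels})\le2^{8qs}(4y^{1/q})^{-4qs}=y^{-4s}.$$

Fix an integer $\nu\ge1$, and let $\xi_{(s)}$ be the $s$-th largest of $\xi_1,\dots,\xi_\nu$. Then $P(\xi_{(s)}>y)\le(e\nu/s)^sy^{-4s}$. With $y_s=(e\nu/s)^{2/3}$, integration gives

$$\mathcal E(\xi_{(s)}-y_s)_+\le\frac{(e\nu/s)^{(2-5s)/3}}{4s-1}\le\frac13\Big(\frac s{e\nu}\Big)^s\le\frac{se^{-s}}{3\nu}.$$

We have $\sum_{s\le\nu}y_s\le3e^{2/3}\nu\le6\nu$ and $\sum_sse^{-s}\le1$. Therefore $\Xi_\nu=(\sum_{i\le\nu}\xi_i-6\nu)_+$ has mean at most $1/(3\nu)$.

Put $\Xi'=\sum_{r\ge0}\Xi_{2^ra}$, so that $\mathcal E\Xi'\le1/a$. The smallest $\nu=2^ra$ with $\nu\ge H$ satisfies $\nu\le2H+a$. For this $\nu$ we have $\sum_i\xi_i\le6\nu+\Xi_\nu$, which proves the lemma. $\square$

**Proof of Proposition 4.2.** Fix $(\tau,j,k)$, and label the non-empty $k$-th batches of the cubes of $\mathcal D_j$ in the order of their first elements. They are disjoint, and there are at most $H_{jk}$ of them. The label and block to which a time $t$ belongs are determined by $X_1,\dots,X_t$. Lemma 4.1 therefore applies with $(q_{jk},2^k,K^5)$ in place of $(q,n,a)$. Call its remainder $\Xi_{\tau jk}$.

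Let $I\in\mathcal D_j$ be active with $k(I)=k$. Its next batch is incomplete and $q_{j,k+1}\le q_{jk}$, so $n(I)<32q_{jk}2^k$. A design point with $I_j^*(X_t)=I$ lies in a neighbour of $I$ having at most $n(I)$ visits. There are thus at most $3^dn(I)$ such points.

Let $e_I$ be the median of the noise block means in this batch. Put $\eta=2^ke_I^2/\sigma^2$ and $\xi=(\eta/4)^{q_{jk}}$. The threshold is exceeded only if $\eta>16$, and then $\eta\le16\cdot4^{-q_{jk}}\xi$. Since $q_{jk}\le2^{q_{jk}-1}$, the cube contributes to $|\varepsilon_\tau|_2^2$ at most

$$3^d\cdot32q_{jk}\cdot16\cdot4^{-q_{jk}}\sigma^2\xi\le256\cdot3^d\sigma^22^{-q_{jk}}\xi .$$

All active cubes together contribute at most

$$256\cdot3^d\sigma^2\sum_{j,k}2^{-q_{jk}}\big(12H_{jk}+6K^5+\Xi_{\tau jk}\big).$$

The pilot value of $U$ is used only if $n(U)<16q$. Apply Lemma 4.1, with all three parameters equal to one, to the first eight visits of the unit cubes. Call the remainder $\Xi_0$. The pilots of cubes with $n(U)\ge8$ contribute at most

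$$64q\sigma^2(12V+6+\Xi_0)\le1152q\sigma^2V+64q_N\sigma^2\Xi_0.$$

The other pilots contribute at most $7\sum_{t\in S}Z_t^2$, where $S$ consists of the first seven visits to each unit cube. As $\{t\in S\}\in\mathcal F_{t-1}$, this quantity has mean at most $49\sigma^2\mathcal EV$.

The asserted inequality thus holds with

$$\Xi=256\cdot3^d\sigma^2\sum_{\tau,j,k}\Xi_{\tau jk}+64q_N\sigma^2\Xi_0+7\sum_{t\in S}Z_t^2 .$$

There are at most $64K^5$ triples $(\tau,j,k)$, which gives the bound on $\mathcal E\Xi$. $\square$

**Proof of Lemma 4.3.** Fix a design point $x$ and omit it from the notation. The numbers $\omega_j=\omega(I_j(x))$ are non-increasing in $j$. A median changes by at most the largest change in its arguments. Hence, whenever $\lambda_j<\infty$,

$$|\widehat s_j-m|\le\omega_j+|e_j|\le\omega_j+\lambda_j+\varepsilon_\tau .$$

Put $A_j=[\widehat s_j-\lambda_j,\widehat s_j+\lambda_j]$. By (2), $g_j$ is the point of $A_j$ nearest to $g_{j-1}$. It follows that

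$$|g_j-m|\le\max\{|g_{j-1}-m|,\operatorname{dist}(m,A_j)\}.$$

Let $i$ attain the minimum defining $b_\tau$. Since $g_i\in A_i$, we have $|g_i-m|\le b_\tau+\varepsilon_\tau$. For $j>i$ we have $\operatorname{dist}(m,A_j)\le\omega_i+\varepsilon_\tau$. The first claim follows by induction.

For $\widehat m_{\tau\tau'}$, the thresholds are the minima of the two sequences and the excess is at most $\varepsilon_\tau+\varepsilon_{\tau'}$. The same argument applies. $\square$

**Proof of Theorem 4.4.** By Proposition 4.2, $|\varepsilon_\tau|_2\le\operatorname{pen}(\tau)+\sqrt\Xi$. Lemma 4.3 gives

$$|\widehat m_{\tau\tau'}-\widehat m_\tau|_2\le2|b_\tau|_2+2|\varepsilon_\tau|_2+|\varepsilon_{\tau'}|_2 ,$$

so that $\operatorname{crit}(\tau)\le2|b_\tau|_2+3\operatorname{pen}(\tau)+3\sqrt\Xi$. For every $\tau$,

$$\begin{aligned}|\widehat m-m|_2&\le|\widehat m_{\widehat\tau}-\widehat m_{\widehat\tau\tau}|_2+|\widehat m_{\widehat\tau\tau}-m|_2\\
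&\le\big[\operatorname{crit}(\widehat\tau)-\operatorname{pen}(\widehat\tau)+\operatorname{pen}(\tau)\big]+\big[|b_\tau|_2+\operatorname{pen}(\widehat\tau)+\operatorname{pen}(\tau)+2\sqrt\Xi\big]\\
&\le3|b_\tau|_2+5\operatorname{pen}(\tau)+5\sqrt\Xi .\end{aligned}$$

Now square, minimise over $\tau$ and take expectations. The term $\mathcal EV$ is absorbed because $V\le B(\tau)$ for all $\tau$. $\square$

For the next two proofs, put $G_U=n(U)^\theta$ for each visited unit cube. Define the real number $j_U\in[0,K]$ by

$$2^{dj_U}=G_U=n(U)2^{-2\beta j_U}.$$

**Proof of Proposition 4.5.** Let $c_\beta=2^{1+1/\beta}$. For an integer $0\le i\le K/\beta$, the index $k=\lceil\gamma i\rceil$ satisfies

$$2^{2\beta i}\le2^k\le c_\beta2^{2\beta i},\qquad q_{jk}\le q+4(j-i)_+ .$$

Consequently, for $j\le J$,

$$n(I_j^*(x))\ge16c_\beta\big(q+4(j-i)_+\big)2^{2\beta i}\quad\Longrightarrow\quad\lambda_j(x)\le4\sigma2^{-\beta i}. \tag{4}$$

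(i) Here $\omega(I)\le3L2^{-\beta j}$ for $I\in\mathcal D_j$. Let $x$ be a design point and $h=h(x)$, so that $h^{-2\beta}\le n(x,h)\le N$. Let $i$ be the largest integer with

$$16c_\beta3^dq\,2^{2\beta i}\le h^{-2\beta}.$$

If $i<0$, then $1\le Cqh^{2\beta}$. Level $0$ gives $b_\tau(x)^2\le(3L+8\sigma)^2\le Cqh^{2\beta}$.

If $i\ge0$, then $2^{-i}\ge h$ and $i\le K/(2\beta)$. Also $2^{\gamma i}\le c_\beta2^{2\beta i}\le N$, whence $i\le K/\gamma\le J$. The ball of radius $h$ about $x$ lies in $3I_i(x)$, so $n(I_i^*(x))\ge3^{-d}h^{-2\beta}$. By (4) with $j=i$ and the maximality of $i$,

$$b_\tau(x)^2\le C2^{-2\beta i}\le Cqh^{2\beta}.$$

Summing over the design points proves (i).

(ii) By Lemma 7.1 below, $b_\tau\le C$. This settles the claim for bounded $N$, so we may assume that $N$ is large.

Fix a visited $U$ and an integer $0\le i\le\lceil j_U\rceil$. For $x\in U$, let $j(x)$ be the first level with $\omega(I_j(x))\le2^{-\beta i}$. By Lemma 7.1, $j(x)\le CK\le J$.

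The number of cubes of level $j$ which occur as $I_{j(x)}(x)$ is at most $2^{jd}$. For $j\ge1$ their parents have $\omega>2^{-\beta i}$. By Lemma 7.1, their number is therefore also at most $C2^{\beta ip}2^{-j(\beta p-d)}$. Together these bounds give at most $C2^{id}2^{-c|j-i|}$ cubes.

Suppose that $b_\tau(x)>(1+8\sigma)2^{-\beta i}$. Then $\lambda_j(x)>4\sigma2^{-\beta i}$ at $j=j(x)$. By (4), the cube $I_j(x)$ has at most $C(1+|j-i|)2^{2\beta i}$ visits. Summing over $j$, we obtain

$$\#\{t:X_t\in U,\ b_\tau(X_t)>(1+8\sigma)2^{-\beta i}\}\le C2^{i(2\beta+d)}.$$

Classify the design points by the first $i$, if any, for which they belong to this set. This gives

$$\sum_{t:X_t\in U}b_\tau(X_t)^2\le Cn(U)2^{-2\beta j_U}+C\sum_{i=0}^{\lceil j_U\rceil}2^{id}\le CG_U .$$

Summing over $U$ proves (ii). $\square$

**Lemma 7.1** *If $m\in\mathcal B_p^\beta(L)$ and $p>d/\beta$, then for all $U$ and $j\ge0$,*

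$$\sum_{I\in\mathcal D_j,\,I\subset U}\omega(I)^p\le C2^{-j(\beta p-d)}.$$

**Proof.** Let $m_I$ be the Lebesgue mean of $m$ on $I$. Let $\Delta_I$ be the maximum of $|m_{I'}-m_I|$ over the neighbours $I'$ of $I$. Each neighbour is a translate of $I$ by at most $2^{-j}$, so Jensen's inequality gives

$$\sum_{I\in\mathcal D_j,\,I\subset U}\Delta_I^p\le3^dL^p2^{-j(\beta p-d)}.$$

Cubes with the same parent are neighbours. Hence $m_I$ differs from the mean on the parent of $I$ by at most $\Delta_I$. By continuity of $m$, for $I\in\mathcal D_j$,

$$v_I:=\sup_I|m-m_I|\le\sum_{i>j}\Big(\sum_{I'\in\mathcal D_i,\,I'\subset I}\Delta_{I'}^p\Big)^{1/p}.$$

Minkowski's inequality and $\beta p>d$ yield $\sum_{I\subset U}v_I^p\le C2^{-j(\beta p-d)}$. Finally, $\omega(I)\le2\Delta_I+2\max v_{I'}$, the maximum being over the neighbours of $I$. $\square$

**Proof of Proposition 4.6.** Since $h(X_t)^{2\beta}\ge1/N$, we have $D_N\ge1$. The bounds on $G_N$ follow from $0<\theta<1$ and $\sum_Un(U)=N$.

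For a design point $x\in I\in\mathcal D_j$ we have $h(x)^{2\beta}\le\max\{2^{-2\beta j},1/n(I)\}$. Taking $j=\lceil j_U\rceil$ shows that $U$ contributes at most $n(U)2^{-2\beta j}+2^{jd}\le CG_U$ to $D_N$. Thus $D_N\le CG_N$.

For $I\in\mathcal D_j$ put $u_I=n(I)2^{-2\beta j}$. We claim that

$$\sum_{t:X_t\in5I}h(X_t)^{2\beta}\ge\tfrac14\min\{1,u_I\}. \tag{5}$$

This is clear if $h\ge2^{-j}$ at all design points of $I$. Otherwise start from a design point $x_0\in I$ with $h(x_0)<2^{-j}$. If the closed ball of radius $h(x_l)$ about $x_l$ contains a design point with $h<h(x_l)/2$, call it $x_{l+1}$ and continue.

The procedure ends at some $x_l$. The last ball lies within distance $2h(x_0)$ of $x_0$, hence in $5I$. It contains at least $h(x_l)^{-2\beta}$ design points, counted with multiplicity, and each has $h^{2\beta}\ge h(x_l)^{2\beta}/4$. This proves (5).

For visited $U$, put $D_U=4\cdot5^d\sum_{t:X_t\in5U}h(X_t)^{2\beta}$. Then $D_N\le\sum_UD_U\le CD_N$. By (5),

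$$S_j:=\sum_{I\in\mathcal D_j,\,I\subset U}\min\{1,u_I\}\le\min\{D_U,2^{jd}\}.$$

The case $j=0$ gives $D_U\ge1$, and so $V\le CD_N$.

Over the same cubes, put $W_j=\sum_I\log(1+u_I)$ and $T_j=\sum_Iu_I=G_U2^{-2\beta(j-j_U)}$. Let $A\ge S_j$. The cubes with $u_I\le1$ contribute at most $A$ to $W_j$, and there are at most $A$ other cubes. Jensen's inequality gives

$$W_j\le\min\{T_j,\ A+A\log(1+T_j/A)\}.$$

Using $T_j$ for $j\ge j_U$ and $A=2^{jd}$ for $j<j_U$, we get

$$W_j\le CG_U2^{-\beta|j-j_U|/2}.$$

Using $A=D_U$ and writing $y_U=\log(e+G_U/D_U)$, we also get

$$W_j\le CD_U(y_U+|j-j_U|).$$

Apply the last bound when $|j-j_U|\le3y_U/\beta$ and the previous one otherwise. Since $G_Ue^{-y_U}\le D_U$, this yields $\sum_jW_j\le CD_Uy_U^2$. The function $\log^2(e+u)$ is increasing and concave for $u\ge0$. Summing over $U$ therefore gives

$$\sum_{j\ge0}\sum_{I\in\mathcal D_j}\log(1+u_I)\le CD_N\log^2(e+G_N/D_N).$$

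Finally, since $\gamma\ge2\beta$, each $I\in\mathcal D_j$ satisfies

$$\sum_{k:\,2^k\le n(I)}2^{-q_{jk}}\le2^{-q}\sum_{k:\,2^k\le n(I)}4^{-(2\beta j-k)_+}\le C2^{-q}\log(1+u_I).$$

The terms of $B(\tau)$ containing $K^5$ add up to at most $4\cdot2^{-q}K^8$. This completes the proof. $\square$

**Proof of Theorem 3.1.** We apply Theorem 4.4 with $\gamma$ as in Section 4.3.

(i) Take $q=1$. We have $\log^2(e+u)\le C(1+u)$ and $K^8+q_N\le CN^\theta\le CG_N$. Propositions 4.5 and 4.6 then bound every term by $CG_N$.

(ii) Let $y=\log(e+G_N/D_N)\in[1,2K]$ and $q=\max\{1,\lceil8\log_2y\rceil\}$. Then $q\le q_N$, $q\le C\ell(G_N/D_N)$ and $2^{-q}\le y^{-8}$. This choice may depend on the design, because the minimum in Theorem 4.4 is inside the expectation.

If $D_N\le N^{\theta/2}$, then $K\le Cy$. Otherwise $K^8\le CD_N$. In both cases,

$$2^{-q}K^8\le CD_N,\qquad q_N\le CD_N\ell(G_N/D_N).$$

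Propositions 4.5 and 4.6 now bound every term by $CD_N\ell(G_N/D_N)$. The last inequality of the theorem follows from $G_N/D_N\le N$. $\square$

### 7.2 Proofs of the results of Section 5

We use two elementary facts. First, let $f,f'$ be the densities of the data under parameter values $\mu,\mu'$. For any event $A$ and any estimator,

$$\frac12\int_A\big\{(\widetilde\mu-\mu)^2f+(\widetilde\mu-\mu')^2f'\big\}\ge\frac{(\mu-\mu')^2}4\int_A\min\{f,f'\}. \tag{6}$$

Second, a bump $s^\beta(1-\operatorname{dist}(x,S)/s)_+$, with $S\subset\mathbb R^d$, belongs to $\Lambda^\beta(1)$. Suppose that several bumps are non-zero on disjoint sets. Then a combination with coefficients in $[-L/2,L/2]$ belongs to $\Lambda^\beta(L)$, because at most two bumps affect any given pair of points.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Proof of Proposition 5.1.** The mean response over the closed ball of radius $h(X_t)$ about $X_t$ has risk at most $(L^2+\sigma^2)h(X_t)^{2\beta}$. This gives the upper bound.

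For the lower bound, note that $|h(x)-h(y)|\le\|x-y\|$. Associate with each $X_t$ the dyadic cube $I$ containing it whose side $s$ lies in $(h(X_t)/16,h(X_t)/8]$. Put

$$\psi_I(x)=s^\beta(1-\operatorname{dist}(x,I)/s)_+,\qquad w_I=|\psi_I|_2^2.$$

The bump vanishes outside $3I$, and $2s<h(X_t)$. Hence $w_I\le s^{2\beta}n(X_t,2s)\le1$. Moreover $w_I\ge n(I)s^{2\beta}$, so the weights of the distinct cubes add up to at least $N\rho_N/256$.

On $3I$ we have $6s\le h\le20s$. Thus $3I$ meets at most $C_d$ of the other sets $3I'$. Choosing cubes greedily by decreasing weight gives a family with disjoint enlargements and total weight at least $cN\rho_N$.

Give these bumps independent, symmetric coefficients $\pm\min\{L/2,\sigma\}$. Their vectors of values at the design points are orthogonal. Since $w_I\le1$, changing one sign leaves an overlap $\int\min\{f,f'\}\ge2\Phi(-1)$. By (6), the Bayes risk for $|\cdot|_2^2$ is at least $c\sum w_I\ge cN\rho_N$. $\square$

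**Proof of Lemma 5.2.** Let $M_0$ be a large absolute constant. For $M<M_0$, take $T=n$ and the uniform prior on $\pm\min\{a,\sigma/\sqrt n\}$, and apply (6).

For $M\ge M_0$, put

$$v=\sqrt{\log\log M}\ge2,\qquad\chi=\varphi(v)/v,\qquad\nu=\lfloor1/(16\chi)\rfloor,\qquad R=\lceil4v^2\rceil+1.$$

Then $1/(32\chi)\le\nu\le v\sqrt{\log M}$, so $R^{2\nu}\le M$ if $M_0$ is large enough.

Sampling proceeds in at most $\nu$ stages. Stage $i$ takes

$$n_i=\lceil4v^2\sigma^2/a^2\rceil R^{2(i-1)}$$

new observations, whose mean has standard deviation $s_i=\sigma/\sqrt{n_i}$. The total number of observations is at most $2n_\nu\le R^{2\nu}\sigma^2/a^2\le n$.

The prior is uniform on

$$\Theta=\Big\{v\sum_{i=1}^\nu\epsilon_is_i:\ \epsilon_i=\pm1\Big\}.$$

We have

$$v\sum_{l>i}s_l\le\frac{vs_i}{R-1}\le\frac{s_i}{4v}, \tag{7}$$

and in particular $|\mu|\le2vs_1\le a$ on $\Theta$.

We stop after stage $i$ if $i=\nu$, or if the mean of that stage is at distance at least $s_i(v-1/(2v))$ from $\Theta$. Under any $\mu\in\Theta$, the latter event has probability at most

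$$2\Phi\big(-v+\tfrac1{2v}\big)\le\frac{2e^{1/2}\varphi(v)}{7v/8}\le4\chi .$$

Every stage is therefore reached with probability at least $3/4$.

Fix $i$, and let $\mu,\mu'\in\Theta$ differ only in $\epsilon_i$, so that $|\mu-\mu'|=2vs_i$. By Pinsker's inequality, the total variation distance between their laws on the first $i-1$ stages is at most

$$v\Big(\sum_{l<i}n_l/n_i\Big)^{1/2}\le\frac v{\sqrt{R^2-1}}\le\frac18.$$

On the event that stage $i$ is reached, these laws thus have overlap at least $1/2$.

Let $z=v\sum_{l<i}\epsilon_ls_l$. By (7), a point of $\Theta$ with the same first $i-1$ signs has distance from $z$ between $s_i(v-1/(4v))$ and $s_i(v+1/(4v))$. A point whose signs first differ at $l<i$ has distance at least $2vs_l-s_l/(2v)\ge vs_i$.

Hence a stage mean within $s_i/(4v)$ of $z$ causes stopping. It also lies within $s_i(v+1/(2v))$ of both $\mu$ and $\mu'$. The stage mean is sufficient for that stage. On this event, the two laws of stage $i$ therefore have overlap at least

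$$\frac1{2v}\varphi\Big(v+\frac1{2v}\Big)\ge\frac\chi4 .$$

The stages are independent given $\mu$, so the overlap on the event of stopping at stage $i$ is at least $\chi/8$. On that event $T\ge n_i$. Apply (6) and average over all such pairs $\mu,\mu'$. Stage $i$ contributes at least $n_iv^2s_i^2\chi/8=\sigma^2v^2\chi/8$ to the Bayes risk. Summing over $i\le\nu$ gives at least $\sigma^2v^2/256$. $\square$

**Proof of Theorem 3.2.** For designs in the unit cube, $G_N=N^\theta$. The function $x\mapsto x\,\ell(N^\theta/x)$ is concave and increasing, because $\ell$ is concave and positive. The upper bound follows from Theorem 3.1(ii) and Jensen's inequality.

For the lower bound, put

$$D'=\lfloor D\rfloor-1\ge D/3,\qquad n=\lfloor N/D'\rfloor,\qquad s=\frac1{2\lceil D^{1/d}\rceil},\qquad a=\min\{L/2,\sigma\}s^\beta.$$

Choose points $z_0,\dots,z_{D'}\in[0,1)^d$ at mutual distance at least $2s$. Let

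$$m(x)=\sum_{i=1}^{D'}\mu_i(1-\|x-z_i\|/s)_+ ,$$

where the $\mu_i$ are independent with the prior of Lemma 5.2. Then $m\in\Lambda^\beta(L)$, $m(z_i)=\mu_i$ and $m(z_0)=0$.

Allot $n$ consecutive times to each $i\ge1$. During these times, sample at $z_i$ until the rule of Lemma 5.2 stops, after $T_i$ observations. Spend all remaining times at $z_0$.

This design has at most $D$ distinct points. At a design point $h(x)^{2\beta}\le1/n(x,0)$, so $N\rho_N\le D$ for every outcome.

Further, $|\widetilde m-m|_2^2\ge\sum_iT_i(\widetilde m(z_i)-\mu_i)^2$. For the estimation of $\mu_i$, the observations away from $z_i$ amount to independent randomisation. Finally,

$$M=na^2/\sigma^2\ge c(N^\theta/D)^{1/\theta}\ge cN^\theta/D\ge c.$$

Lemma 5.2 now bounds the Bayes risk for $|\cdot|_2^2$ below by $cD\,\ell(N^\theta/D)$. $\square$

**Proof of Proposition 5.3.** Let $\epsilon_t$ be independent fair signs. In the first model,

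$$m=0,\qquad Z_t=a\epsilon_t,\qquad X_t=\frac12-\sum_{s<t}\epsilon_s2^{-s-1}.$$

For $s<t$ we have $X_t<X_s$ exactly when $\epsilon_s=1$.

(i) In the second model, the signs are $\mathcal F_0$-measurable, $Z_t=0$ and $X_t=\frac12+\epsilon_t(\frac14+2^{-t-3})$. Let $m(x)$ be $4a(x-\frac12)$ truncated to $[-a,a]$, which belongs to $\Lambda^\beta(L)$.

Both models have the responses $a\epsilon_t$ and the same ranks. Their targets $m(X_t)$ are $0$ and $a\epsilon_t$, respectively. Since $y^2+(y-a\epsilon_t)^2\ge a^2/2$ for every $y$, one of the two risks is at least $a^2/4$.

(ii) For each fixed sign vector, keep the regressors of the first model and put $Z_t=0$. All points with $\epsilon_t=1$ lie to the right of all points with $\epsilon_t=-1$. There is thus a continuous non-decreasing $m$ with values in $[-a,a]$ and $m(X_t)=a\epsilon_t$. It satisfies

$$\int|m(x+z)-m(x)|^{1/\beta}dx\le(2a)^{1/\beta}|z|,$$

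so it belongs to $\mathcal B_p^\beta(L)$. Averaging these models over the signs reproduces the law of the data in the first model. We conclude as in (i). $\square$

### 7.3 Proofs of the results of Section 6

**Proof of Corollary 6.1.** Let $A$ be the event that $n(I)\ge NF(I)/2$ for all cubes $I\subset[0,1)^d$ of level $j_N$. Chernoff's inequality gives $P(A^c)\le N\exp(-f_0\log^2N/8)$. On $A$, Jensen's inequality within each cube gives

$$\int(\overline m-m)^2dF\le4\|\widehat m-m\|_N^2+2L^22^{-2\beta j_N}.$$

The last term is $o(N^{-2\beta/(2\beta+d)})$, and Theorem 3.1(i) bounds the mean of the first.

On $A^c$, use $|\overline m-m|\le|\widehat m-m|_2+L$ on the unit cube. Theorem 3.1(i) applies conditionally on the design. Hence $A^c$ contributes at most $CN\,P(A^c)$, which is negligible. The Lebesgue bound follows from $dx\le dF/f_0$. $\square$

**Proof of Corollary 6.2.** Since $\beta<1$, we have $m(x)^2\le C+\|x\|^2/(2d)$. Thus

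$$\mathcal EY_t^2\le C+\tfrac12\max_{1\le i\le d}\mathcal EY_{t-i}^2,$$

and so $\sup_t\mathcal E\|X_t\|^2\le C$.

Put $w_U=1+\operatorname{dist}(0,U)$. By the inequalities of Hölder and Jensen,

$$\mathcal E\sum_Un(U)^\theta\le\Big(\mathcal E\sum_Un(U)w_U^2\Big)^\theta\Big(\sum_Uw_U^{-d/\beta}\Big)^{1-\theta}\le CN^\theta .$$

The last series converges because $d/\beta>d$. Now apply Theorem 3.1(i). $\square$
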